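# The Space Needed to Approach Greedy on $p$-Systems in a Stream

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SAMPLE&PRUNE algorithm of Kumar, Moseley, Vassilvitskii, and Vattani optimizes over a $p$-system of rank $k$ with roughly $kn^\delta$ memory, but it gives up a factor $\lceil 1/\delta\rceil$ of the greedy guarantee. We ask whether memory really has to be paid for in solution quality, and we determine the exchange rate for modular objectives. For all constants $p\ge2$, $r\ge1$, and $1/p^2<\alpha\le 1$, the space needed for an $\alpha$-approximation in $r$ passes is

$$\tilde\Theta\big(k\,(n/k)^{1/d}\big),\qquad d=\max\big\{1,\ r+1-\lceil\alpha\,((r-1)p+1)\rceil\big\}.$$

Below $1/p^2$, one pass and $\tilde O(k)$ space were known to suffice. Our lower bound is unconditional and involves no oracle. The stream consists of elements of one explicit $p$-system that the algorithm knows in advance, and the algorithm may compute and encode whatever it likes.

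## 1. INTRODUCTION

The greedy algorithm finds a $(1/p)$-approximation to the heaviest independent set of a $p$-system [14]. It needs to see heavy elements before light ones. A streaming algorithm may see them in the opposite order, and must then choose which light elements to keep before it knows what they have to be compatible with.

**The cost of small memory.** Kumar et al. [15] handle this by sampling. Their algorithm computes a greedy *seed* on a sample, prunes the elements that would not have changed the seed, and repeats. With $O(kn^\delta\log n)$ memory, the best seed is a $\frac1{p+1}\lceil1/\delta\rceil^{-1}$-approximation, even for monotone submodular objectives [15, Theorem 28]. They also state that beating $1/p$ in a constant number of passes requires linear space [15, Theorem 25].

The factor $\lceil1/\delta\rceil$ comes from keeping only one of $\lceil1/\delta\rceil$ seeds, and it looks like a weakness of the method. This suggests a question: *for a fixed number of passes, how does the best possible ratio depend on the memory exponent?*

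**The role of the oracle.** Crouch and Stubbs [10] obtain any constant ratio below $1/p^2$ in one pass with $\tilde O(k)$ space. Feldman and Haba [11] asked whether this can be improved. Buchbinder et al. [7] recently showed that one pass cannot beat $O(1/p^2)$, for algorithms that store elements explicitly. Aggarwal [1] determined the one-pass ratio for randomly ordered streams, where it exceeds $1/(p+1)$. His bounds allow arbitrary encodings, but restrict oracle queries to elements recoverable from memory.

In applications such as matching, however, the feasibility rule is known, and an algorithm can reason about elements it has never seen. A lower bound for that setting faces an additional obstacle. All of its hard inputs must fit together inside one $p$-system.

### 1.1 Main contributions

We answer the question for every constant ratio other than the single value $1/p^2$.

THEOREM 1. *Fix integers $p\ge2$ and $r\ge1$ and a ratio $\alpha\in(1/p^2,1]$. Let*
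$$d=\max\{1,\ r+1-\lceil\alpha((r-1)p+1)\rceil\},$$
*and let $k$ and $n/k$ exceed a suitable constant. To find an $\alpha$-approximate maximum weight independent set of a $p$-system in $r$ passes, $O(k(n/k)^{1/d})$ words suffice and $\Omega(k(n/k)^{1/d})$ bits are necessary. The lower bound holds even for streams drawn from a fixed, known $p$-system, with elements of $O(\log n)$ bits.*

The best ratio is therefore a step function of the memory exponent. Table 1 shows its first values.

| Space | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|
| $\tilde O(n^{1/2})$ up to $o(n)$ | $1/p^2$ | $1/(p+1)$ | $2/(2p+1)$ | $3/(3p+1)$ |
| $\tilde O(n^{1/3})$ up to $o(n^{1/2})$ | $1/p^2$ | $1/p^2$ | $1/(2p+1)$ | $2/(3p+1)$ |
| $\tilde O(n^{1/4})$ up to $o(n^{1/3})$ | $1/p^2$ | $1/p^2$ | $1/p^2$ | $1/(3p+1)$ |

Table 1: The best ratio in $r$ passes for $p\ge4$, up to an arbitrary $\epsilon>0$, when $k$ is a sufficiently large constant.

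The main work is the lower bound. We build a $p$-system in which a good solution must contain the last link of a chain of $r$ hidden records. We then prove that a small-space algorithm cannot reach that link in $r$ passes.

**Improvements on previous work.** Theorem 1 has three consequences.

* *The loss in SAMPLE&PRUNE is inherent.* For $2\le r\le p$, the optimal ratio with $r$ passes and $\tilde O(kn^{1/r})$ space is $1/((r-1)p+1)$. The guarantee $1/(r(p+1))$ that [15] obtains from $r$ iterations is within a factor of two of this.
* *Linear space is needed before the greedy ratio is reached.* For $r\ge2$, the threshold $1/p$ of [15] moves to $1/(p+\frac1{r-1})$. At that ratio, $O(\sqrt{nk})$ words suffice.
* *The algorithm of [10] is optimal for any constant number of passes.* Every constant ratio above $1/p^2$ requires $\Omega(n^{1/r})$ bits. Compared with [7], this gives the exact constant, allows several passes, and removes the restriction on the algorithm.

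For comparison, the distributed algorithms of Barbosa et al. [6] come within $\epsilon$ of greedy in $O(1/\epsilon)$ rounds with memory about $\sqrt{nk}$. Those of Lucic et al. [16] use less memory and lose a factor proportional to the number of rounds.

**Origins of the techniques.** Our algorithm combines known ideas. It uses Clarkson's reweighting [9] with the large multiplier of Assadi et al. [4], and averages over iterations as in [2]. It ends with a stronger offline solver, as in [6, 7]; its two-pass case is essentially theirs.

In the lower bound, layers with geometrically changing weights come from [7]. The use of prefixes is inspired by augmented indexing and by the set cover instances of [8]. The communication problem is a relative of hidden pointer chasing [3], and the direct sum argument follows [5]. Hiding a repeated label among random ones also underlies the factor-$p$ bound in [1].

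**Organization.** Section 2 gives definitions, and Section 3 gives the algorithm. Section 4 constructs the hard $p$-system, Section 5 proves the communication bound, and Section 6 combines them.

## 2. PRELIMINARIES

We write $[m]=\{1,\dots,m\}$ and $S+u=S\cup\{u\}$. The notation $\tilde O,\tilde\Theta$ hides factors polylogarithmic in $n$. A nonempty family $\mathcal I$ of finite sets is *hereditary* if it is closed under taking subsets. Its members are called *independent*.

DEFINITION 2 ($p$-SYSTEM). *A hereditary family is a $p$-system if $|J|\le p|I|$ whenever $W$ is a finite set, $J\subseteq W$ is independent, and $I$ is a maximal independent subset of $W$.*

The ground set may be infinite. Restrictions and direct sums of $p$-systems are $p$-systems. The *rank* of a set is the largest size of an independent subset. Elements have nonnegative weights, and $w(S)$ is the total weight of $S$. Throughout, let

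$$h=(r-1)p+1 .$$

### 2.1 Greedy algorithms

Break ties between weights by a fixed order. The greedy solution $\mathcal G(X)$ is built by repeatedly adding the heaviest element of $X$ that preserves independence. In a $p$-system, $p\cdot w(\mathcal G(X))\ge w(J)$ for every independent $J\subseteq X$ [14].

Let $S=\mathcal G(X)$. An element $u\notin S$ *beats* $S$ if $u$ together with the elements of $S$ heavier than $u$ is independent. This can be tested from $S$ alone. The following standard property [6, 15] follows by considering the first step at which two greedy runs differ.

FACT 3. *No element of $X$ beats $\mathcal G(X)$. If $u$ beats $\mathcal G(X)$, then $u\in\mathcal G(X+u)$. If no element of $Y$ beats $\mathcal G(X)$, then $\mathcal G(X\cup Y)=\mathcal G(X)$.*

### 2.2 Streaming

The input is a set $U$ of at most $n$ elements and of rank at most $k\le n$, where $n$ and $k$ are known. It arrives in the same adversarial order in each of $r$ passes. The output is computed from the final memory state. An *$\alpha$-approximation* outputs, with probability at least $1/2$, an independent subset of $U$ of weight at least $\alpha\,\mathrm{OPT}$.

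A word holds one element and its weight. Our algorithm only queries independence on elements that it stores. In the lower bound, independence is a known function of the elements' descriptions, and only the number of memory bits is limited.

## 3. SAMPLE&PROMOTE

Pruning commits each element to the first seed that it fails to beat. We instead keep all elements in play and raise the sampling probability of those that beat a seed. An optimal element can then be charged to many seeds.

Fix an integer $1\le D<r$ and let $\sigma=(n/k)^{1/(D+1)}$.

SAMPLE&PROMOTE$(U,r,D)$

1. **for** $t=1,\dots,r$ **do**
2. &emsp;Let $v_t(u)$ be the number of seeds among $S_1,\dots,S_{t-1}$ that $u$ beats.
3. &emsp;$X_t\leftarrow$ sample each $u$ independently with probability $\pi_t(u)=\sigma^{v_t(u)-D}$.
4. &emsp;**if** $t<r$ **then** $S_t\leftarrow\mathcal G(X_t)$ **else** $S_r\leftarrow$ a heaviest independent subset of $X_r$.
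5. **return** the heaviest of $S_1,\dots,S_r$.

An iteration takes one pass, since $v_t(u)$ can be computed from the seeds when $u$ arrives. An element with $v_t(u)=D$ is always sampled, so by Fact 3 it beats no further seed. Hence $\pi_t(u)\le1$.

The next lemma is a form of the sampling lemma of Gärtner and Welzl [13].

LEMMA 4. $\mathbb E|X_t|\le t\sigma k$.

PROOF. We have $\mathbb E|X_1|\le n\sigma^{-D}=\sigma k$. Now condition on the first $t-1$ passes, where $t<r$. The set $X_t+u$ is independent of the event $u\in X_t$. By Fact 3,
$$\Pr[u\in S_t]=\pi_t(u)\Pr[u\in\mathcal G(X_t+u)]\ge\pi_t(u)\Pr[u\text{ beats }S_t].$$
The left side sums over $u$ to at most $k$. Multiplying by $\sigma$ the probabilities of the elements that beat $S_t$ therefore adds at most $\sigma k$ to the expected sample size. □

THEOREM 5. *For $1\le D<r$, there is an $r$-pass $\frac{r-D}{h}$-approximation that uses $O(r^2k(n/k)^{1/(D+1)})$ words.*

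PROOF. Stop the algorithm if it samples more than $10r^2\sigma k$ elements in total. By Lemma 4, this happens with probability at most $1/10$.

Otherwise, let $O$ be optimal. For $t<r$, let $O_t$ consist of the elements of $O$ that do not beat $S_t$, and let $O_r=O\cap X_r$. For $t<r$, Fact 3 gives $S_t=\mathcal G(X_t\cup O_t)$, so $w(O_t)\le p\,w(S_t)$. Also $w(O_r)\le w(S_r)$.

An element of $O$ either beats at most $D-1$ of $S_1,\dots,S_{r-1}$, or beats exactly $D$ of them and lies in $X_r$. In both cases it belongs to at least $r-D$ of the sets $O_t$. Thus
$$(r-D)\,w(O)\le\sum_{t=1}^r w(O_t)\le h\max_t w(S_t).\qquad\square$$

The last step uses exhaustive search. Replacing it by greedy gives the ratio $(r-D)/(rp)$ in polynomial time.

## 4. A HARD $p$-SYSTEM

The rest of the paper proves the following theorem.

THEOREM 6. *Fix integers $p\ge2$ and $1\le D\le r$, and fix $\epsilon>0$. Let*
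$$\rho=\max\Big\{\frac{r-D}{h},\ \frac1{p^2}\Big\}.$$
*There are a weighted $p$-system $\mathcal P$ and a constant $\kappa>0$ with the following property. If $k\ge1/\kappa$ and $n/k\ge1/\kappa$, then every $r$-pass $(\rho+\epsilon)$-approximation for streams of elements of $\mathcal P$ uses at least $\kappa\,k(n/k)^{1/D}$ bits.*

The system $\mathcal P$ is the direct sum of countably many copies of a system $\mathcal P_0$ of constant rank, which we now construct.

The elements are divided into levels of equal total value. A solution can always take about a $\rho$ fraction of a level. To take more, it needs elements with a credential that its heavier elements have not already spent. Spending one credential announces the next, so greedy can always continue. In the stream, however, each announcement arrives after the elements to which it refers.

Because the system is fixed in advance, it also contains heavy elements that make false announcements. We limit the damage they do by splitting each level into groups and comparing prefixes.

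### 4.1 Elements

LEMMA 7. *There are $h$ subsets of $[r]$, each of size $D$ and not necessarily distinct, such that every $t\in[r]$ is missing from at most a $p\rho$ fraction of them, and $r$ is missing from at most a $\rho$ fraction.*

PROOF. List in sorted order $(r-D)p$ copies of each $t<r$, followed by $r-D$ copies of $r$. Deal these $(r-D)h$ numbers cyclically into $h$ piles. Since $(r-D)p<h$, no pile receives a number twice. Take the complements of the piles. □

We call these sets *patterns*. Choose $\xi\le\min\{1/2,\epsilon/4\}$ with $1/\xi$ a positive integer, and set $L=r/\xi$ and $M=(r+1)/\xi$.

There are $L$ *levels*. Level $i$ consists of $m_i$ *blocks*, divided into $M$ equal *groups*. Each block $b$ has a pattern $A_b$, and the $h$ patterns are used equally often within each group. Write $m_{>i}=\sum_{j>i}m_j$ and define
$$a_i=(1/p+\xi)\,m_i,\qquad c_i=(\rho+\xi)\,m_i,\qquad q_i=(r+1)(m_{>i}+1).$$
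Choose $m_L,m_{L-1},\dots,m_1$ in turn to be multiples of $Mh$ such that $a_i$ and $c_i$ are integers and
$$Mq_i\le\xi m_i.\tag{1}$$
In particular, $m_{>i}\le\xi m_i$. Since $\rho\le1/p$, we also have $c_i\le a_i\le m_i$.

Let $N=\sum_i m_i$. Number the groups $1,\dots,LM$ level by level, and the blocks $1,\dots,N$ group by group. Elements of level $i$ have weight $1/m_i$, so later levels are heavier.

For $t\in[r]$, a *time-$t$ record* of group $\gamma$ consists of a *label* $x\in\mathbb N$ and a *payload* $(z_0,\dots,z_{\gamma-1})\in\mathbb N^\gamma$. A time-$0$ record has a payload of the same form but no label. An *element* consists of a block $b$ and, for each $t\in A_b\cup\{0\}$, one time-$t$ record of the group of $b$. All such elements belong to the ground set of $\mathcal P_0$.

A *world* is an array $y=(y_{\gamma,t})$ of natural numbers, with $0\le\gamma\le LM$ and $1\le t\le r+1$. Its *true records* are
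$$R_{\gamma,t}=(y_{\gamma,t};\ y_{0,t+1},\dots,y_{\gamma-1,t+1})\qquad(1\le\gamma\le LM,\ 0\le t\le r),$$
with the label omitted when $t=0$. A true record thus announces the next label of every earlier group. Let $O(y)$ contain, for each block, the element all of whose records are true.

### 4.2 Independent sets

Fix a level $i$ and a set $S$ of elements from later levels.

* A time-$t$ record of a group in level $i$ is *spent* if $t<r$ and its payload is a prefix of the time-$t$ payload of some element of $S$.
* A *key* assigns to each group $\gamma$ of level $i$ a set $\Lambda_\gamma$ of at most $q_i$ numbers. It is *admissible* for $S$ if each $\Lambda_\gamma$ contains the entry $z_\gamma$ of every payload in $S$.
* An element of group $\gamma$ is *free* if it has an unspent record that either is its time-$0$ record or has its label in $\Lambda_\gamma$.

For a set $J$ in level $i$, let $\nu_{S,\Lambda}(J)$ be the number of blocks in which $J$ has a free element. For any set $I$, let $I_i$ and $I_{>i}$ denote its parts in level $i$ and in later levels.

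DEFINITION 8. *A set $I$ is independent in $\mathcal P_0$ if the following hold for every level $i$.*

*(C1) Either $|I_i|\le a_i$, or $I_i\subseteq O(y)$ for some world $y$.*

*(C2) Some key $\Lambda$ admissible for $I_{>i}$ satisfies $|I_i|-\nu_{I_{>i},\Lambda}(I_i)\le c_i$.*

This family is hereditary. Removing an element of $I_i$ preserves (C1) and cannot increase $|I_i|-\nu(I_i)$. Removing an element of $I_{>i}$ keeps the key admissible and keeps free elements free.

By (C1), an independent set has $|I_i|\le m_i$. So the rank is at most $N$, and every independent set has weight at most $L$. Testing independence requires only equality comparisons among the numbers that appear in $I$.

LEMMA 9. *For every world $y$, the set $O(y)$ is independent and has weight $L$.*

PROOF. Only (C2) needs checking. The key $\Lambda_\gamma=\{y_{\gamma,1},\dots,y_{\gamma,r+1}\}$ is admissible. Time-$r$ records are never spent, so the element of block $b$ is free whenever $r\in A_b$. By Lemma 7, at most $\rho m_i\le c_i$ blocks of level $i$ remain. □

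In the next lemma, $S$ need not be related to $y$ in any way. This is what allows all worlds to share one $p$-system.

LEMMA 10. *Let $y$ be a world, let $S$ be a set of elements from levels after $i$, and let $\Lambda$ be admissible for $S$. Then at most $(p\rho+\xi)m_i$ elements of $O(y)$ in level $i$ are not free.*

PROOF. For a group $\gamma$ of level $i$, let $t(\gamma)\in\{0,\dots,r\}$ be the least $t$ for which $R_{\gamma,t}$ is unspent. The payload of $R_{\gamma,t}$ is a prefix of the payload of $R_{\gamma+1,t}$. Hence $t(\gamma+1)\le t(\gamma)$ within the level.

Discard the last group of the level and every group with $t(\gamma+1)<t(\gamma)$. This removes at most $r+1$ groups, which contain at most $\xi m_i$ blocks.

Consider a remaining group $\gamma$, and let $t=t(\gamma)=t(\gamma+1)$. If $t=0$, all elements of $O(y)$ in the group are free. Otherwise $R_{\gamma+1,t-1}$ is spent, so $(y_{0,t},\dots,y_{\gamma,t})$ is a prefix of a payload in $S$. Admissibility gives $y_{\gamma,t}\in\Lambda_\gamma$. Since $R_{\gamma,t}$ is unspent, the element of block $b$ is free whenever $t\in A_b$. By Lemma 7, this leaves at most a $p\rho$ fraction of the group. □

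LEMMA 11. *$\mathcal P_0$ is a $p$-system.*

PROOF. Let $I$ be a maximal independent subset of a finite set $W$, and let $J\subseteq W$ be independent. Let $j$ be the first level with $|I_j|>c_j$, or let $j=L$ if there is none.

Fix $i\le j$. We first show that adding any $u\in W_i\setminus I_i$ violates (C1) or (C2) at level $i$ itself. Suppose not. Later levels are unaffected by $u$. An earlier level $i'$ has $|I_{i'}|\le c_{i'}$, so it only needs some admissible key to exist. One does, because by (C1) the later levels of $I+u$ contain at most $(r+1)m_{>i'}\le q_{i'}$ payloads. So $I+u$ is independent, a contradiction.

If $|I_i|<c_i$, it follows that $I_i=W_i$, and so $|J_i|\le|I_i|$. If $|I_i|\ge c_i$, we claim that
$$|J_i|+\xi m_i\le p|I_i|.\tag{2}$$
There are four cases.

(i) If $I_i=W_i$, then $|J_i|\le|I_i|$ and $\xi m_i\le c_i\le(p-1)|I_i|$.

(ii) If $|I_i|\ge a_i$, then $p|I_i|\ge m_i+\xi m_i$, while $|J_i|\le m_i$.

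(iii) If $|J_i|\le a_i$, then $\rho\ge1/p^2$ and $p\ge2$ give $p|I_i|\ge pc_i\ge(1/p+2\xi)m_i=a_i+\xi m_i$.

(iv) Otherwise $I_i\ne W_i$, $|I_i|<a_i$, and $J_i\subseteq O(y)$ for some $y$. Fix a key that witnesses (C2) for $I$ at level $i$. Adding one element preserves (C1), so it must violate (C2) for this key. Therefore $|I_i|=\nu(I_i)+c_i$, and $I_i$ has a free element in every block in which $W_i$ has one. The set $J_i$ has at most one element per block, so at most $\nu(I_i)$ of its elements are free. By Lemma 10,
$$|J_i|+\xi m_i\le\nu(I_i)+(p\rho+2\xi)m_i\le\nu(I_i)+pc_i\le p|I_i|.$$

Thus $|J_i|\le p|I_i|$ for all $i\le j$. If $j<L$, then (2) holds at level $j$, and its slack covers $|J_{>j}|\le m_{>j}\le\xi m_j$. Summing gives $|J|\le p|I|$. □

### 4.3 The input distribution

Let $B$ be a large integer. A *uniform record* has all its entries independent and uniform in $[B^3]$. Draw a world $y$ with independent uniform entries in $[B^3]$.

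For each block $b$, in group $\gamma$ say, and each $t\in[r]$, draw a *table* $T_{b,t}$ of $B$ independent uniform time-$t$ records of group $\gamma$. Then *plant* the table by overwriting a uniformly random position with $R_{\gamma,t}$. The other entries are *decoys*.

Block $b$ contributes to the input every element whose time-$0$ record is $R_{\gamma,0}$ and whose time-$t$ record lies in $T_{b,t}$ for each $t\in A_b$. The input has at most $NB^D$ elements and contains $O(y)$. Call it *clean* if all decoys have distinct labels. This fails with probability at most $(rNB)^2/B^3=(rN)^2/B$.

LEMMA 12. *Let $I$ be an independent subset of a clean input. If no element of $I$ has a true time-$r$ record, then $w(I)\le(\rho+3\xi)L$.*

PROOF. For each $t\in\{0,\dots,r-1\}$, mark the last level in which $I$ has a true time-$t$ record, if there is one. The marked levels contribute at most $r=\xi L$ to the weight.

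Let $i$ be unmarked. Every true record in $I_i$ has some time $t<r$, and $I_{>i}$ contains a true record of the same time. So every true record in $I_i$ is spent. A free element of $I_i$ must therefore carry a decoy whose label is in the key. The key has at most $Mq_i$ numbers, and each is the label of a decoy in at most one block. By (1) and (C2),
$$|I_i|\le c_i+Mq_i\le(\rho+2\xi)m_i.\qquad\square$$

## 5. FOLLOWING THE CHAIN

The payload of every true time-$r$ record begins with $y_{0,r+1}$. We show that this number cannot be found in $r$ passes.

Regard the blocks as $N$ players. Player $b$ holds its time-$0$ record and its $r$ tables. In each of $r$ passes, the players broadcast one message each, in the order $1,\dots,N$. They may use private randomness. Equivalently, each message is drawn from a distribution determined by the sender's input and the earlier messages. Let $\Pi_t$ be the transcript of the first $t$ passes, and let $\Pi=\Pi_r$.

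Give the table $T_{b,t}$ the number $e=(t-1)N+b$, and write it also as $T_e$. For $0\le e\le rN$, let $\mathcal D_e$ be the distribution in which only tables $1,\dots,e$ are planted. The distribution of Section 4.3 is $\mathcal D_{rN}$. Define the *cost* of a protocol by
$$C=\sum_{e=0}^{rN-1}\mathrm I_{\mathcal D_e}(T_1,\dots,T_{rN};\,\Pi\mid y),$$
where $\mathrm I$ denotes mutual information.

Let $V_e$ consist of $y$ and all tables other than $T_e$. For $e=(t-1)N+b$, let $\tau_e$ be the total variation distance between the laws of $(\Pi_t,V_e)$ under $\mathcal D_{e-1}$ and under $\mathcal D_e$.

LEMMA 13. *For $1\le e\le rN$, we have $\tau_e\le\sqrt{C/B}+\sum_{e'<e}\tau_{e'}$.*

PROOF. Let $e=(t-1)N+b$, let $\gamma$ be the group of $b$, and let $R=R_{\gamma,t}$. Let $Q$ be the input of player $b$ other than $T_e$. Let $\Pi'$ be the transcript up to and including the message of $b$ in pass $t$. The rest of that pass is generated from $(\Pi',V_e)$ without using $T_e$. So $\tau_e$ is also the distance between the two laws of $(\Pi',V_e)$.

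*Step 1: the effect of planting.* Given all inputs, the probability that $\Pi'=\omega$ factors as
$$g(\omega,Q,T_e)\cdot g'(\omega,V_e),$$
where $g$ accounts for the messages of $b$ and $g'$ for all other messages. Let $\mu_{\omega,Q}$ be the distribution on tables proportional to $g(\omega,Q,\cdot)$. Draw a table from $\mu_{\omega,Q}$ and read a uniformly random position. Let $\ell_{\omega,Q}$ be the density of the resulting record with respect to a uniform record.

A table planted with $R$ is a uniform table conditioned on a random position containing $R$. By Bayes' rule, planting $R$ multiplies the expectation of $g(\omega,Q,T_e)$ over $T_e$ by $\ell_{\omega,Q}(R)$. The law of $V_e$ is the same under $\mathcal D_{e-1}$ and $\mathcal D_e$. Hence
$$\tau_e=\mathbb E_{\mathcal D_{e-1}}[\phi],\qquad\phi=\max\{0,\ 1-\ell_{\Pi',Q}(R)\}.$$
Here $\phi$ is a fixed function of $(\Pi',Q,R)$ with values in $[0,1]$. We set it to zero where $g(\omega,Q,\cdot)$ vanishes identically.

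*Step 2: removing the announcements.* If $t=1$, let $e^*=0$. Otherwise, let $e^*$ be the number of the time-$(t-1)$ table of the last block of group $\gamma$. A table $e'$ with $e^*<e'<e$ is of one of two kinds.

* It is a time-$t$ table of a player before $b$. Then $(\Pi',Q,R)$ is a function of $(\Pi_t,V_{e'})$.
* It is a time-$(t-1)$ table of a player after $b$. Then $(\Pi',Q,R)$ is generated from $(\Pi_{t-1},V_{e'})$ by letting players $1,\dots,b$ speak once more. None of them holds $T_{e'}$.

In either case, passing from $\mathcal D_{e'}$ to $\mathcal D_{e'-1}$ changes $\mathbb E[\phi]$ by at most $\tau_{e'}$. Therefore
$$\tau_e\le\mathbb E_{\mathcal D_{e^*}}[\phi]+\sum_{e'<e}\tau_{e'}.$$

*Step 3: the information bound.* Work under $\mathcal D_{e^*}$. The payload of $R$ consists of entries $y_{\cdot,t+1}$, on which no input depends. The label $y_{\gamma,t}$ occurs only in $R$ and in the true time-$(t-1)$ records of groups after $\gamma$. If $t\ge2$, none of these records is planted. If $t=1$, the players of those groups have not yet spoken in $\Pi'$. In both cases $R$ is uniform and independent of $(\Pi',Q)$.

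It follows that $\mathbb E[\phi]$ is the expected total variation distance between a uniform record and a random entry of a table drawn from $\mu_{\Pi',Q}$.

The table $T_e$ is uniform and independent of $V_e$, and its conditional law given $(\Pi',V_e)$ is $\mu_{\Pi',Q}$. By the chain rule,
$$\mathbb E\,\mathrm{KL}(\mu_{\Pi',Q}\,\|\,\text{uniform})=\mathrm I(T_e;\Pi'\mid V_e)\le\mathrm I(T_1,\dots,T_{rN};\Pi\mid y)\le C.$$
Divergence from a product distribution is superadditive over coordinates, and divergence is convex. So the expected divergence of a random entry is at most $C/B$. The inequalities of Pinsker and Jensen give $\mathbb E[\phi]\le\sqrt{C/B}$. □

COROLLARY 14. *Under $\mathcal D_{rN}$, a list of at most $N$ numbers computed from $\Pi$ contains $y_{0,r+1}$ with probability at most $N/B^3+2^{rN}\sqrt{C/B}$.*

PROOF. By Lemma 13 and induction, $\sum_e\tau_e\le2^{rN}\sqrt{C/B}$. The last $N$ terms of this sum bound the distance between the laws of $(\Pi,y)$ under $\mathcal D_{rN}$ and $\mathcal D_{(r-1)N}$. Under the latter, $y_{0,r+1}$ is uniform in $[B^3]$ and independent of all inputs. □

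## 6. THE SPACE LOWER BOUND

One copy of $\mathcal P_0$ gives the bound for constant rank. For general $k$ we interleave many copies.

PROOF OF THEOREM 6. Let $K=\lfloor k/N\rfloor$ and $B=\lfloor(n/k)^{1/D}\rfloor$. Choose a constant $0<\beta<1/9$ with
$$\frac{\rho+3\xi+9\beta}{1-9\beta}<\rho+\epsilon .$$

Give each of $K$ copies of $\mathcal P_0$ an independent *type*. The type is $rN$ with probability $1-\beta$, and is each of $0,\dots,rN-1$ with probability $\beta/(rN)$. Draw the world and tables of a copy of type $e$ from $\mathcal D_e$, and form its elements as in Section 4.3.

The stream presents block 1 of every copy, then block 2 of every copy, and so on. It has at most $KNB^D\le n$ elements and rank at most $KN\le k$. Each element has $O(\log n)$ bits.

Suppose that an $s$-bit algorithm succeeds with probability at least $1/2$. Fix its random bits so that it does so on this distribution. Let $\Pi$ consist of its memory states after each of the $N$ segments of each pass. Then $\Pi$ has at most $rNs$ bits and determines the output.

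Let $Z$ consist of all types and worlds, and let $T^j$ denote the tables of copy $j$. Given $Z$, all tables are independent. Hence
$$\sum_{j=1}^K\mathrm I(T^j;\Pi\mid Z)\le rNs.$$

Fix a copy $j$ and the types and worlds $Z_{-j}$ of the other copies. Each player can privately sample its own tables in those copies. The algorithm thus becomes a protocol for copy $j$ in the sense of Section 5. Let $C_j$ be its cost, which depends on $Z_{-j}$. Expanding over the type of copy $j$ gives
$$\mathrm I(T^j;\Pi\mid Z)\ge\frac{\beta}{rN}\,\mathbb E[C_j].$$
So the average of $\mathbb E[C_j]$ over $j$ is at most $(rN)^2s/(\beta K)$.

Call a copy *solved* if it has type $rN$, the output is independent, and the output contains an element of this copy with a true time-$r$ record. An independent output has at most $N$ elements in the copy. Apply Corollary 14 to the first entries of their time-$r$ payloads, using the empty list if the output is dependent. By Jensen's inequality, the expected fraction of solved copies is at most
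$$\frac N{B^3}+2^{rN}\,rN\sqrt{\frac{s}{\beta KB}}.$$
Assume that $s<\kappa k(n/k)^{1/D}$. For small enough $\kappa$, the hypotheses on $k$ and $n/k$ make both this quantity and $(rN)^2/B$ at most $\beta$.

Call a copy *good* if it has type $rN$, is clean, and is not solved. The expected fraction of copies that are not good is at most $3\beta$. By Markov's inequality, it is at most $9\beta$ with probability at least $2/3$.

In that event, Lemma 9 gives $\mathrm{OPT}\ge(1-9\beta)KL$. By Lemma 12, an output that is an independent subset of the stream has weight at most $(\rho+3\xi+9\beta)KL$. So the algorithm fails with probability at least $2/3$, a contradiction. □

PROOF OF THEOREM 1. If $d=1$, the upper bound follows by storing the input. Otherwise apply Theorem 5 with $D=d-1=r-\lceil\alpha h\rceil$. Its ratio is $\lceil\alpha h\rceil/h\ge\alpha$.

For the lower bound, note that $1\le d\le r$ and $r-d\le\lceil\alpha h\rceil-1<\alpha h$. Since also $\alpha>1/p^2$, the choice $D=d$ gives $\rho<\alpha$. Apply Theorem 6 with $\epsilon=\alpha-\rho$. □

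## 7. CONCLUSIONS

For a constant number of passes, we determined up to logarithmic factors the space needed to approximate a maximum weight independent set of a $p$-system, at every constant ratio other than $1/p^2$. The tradeoff between memory and quality that appears in the analysis of SAMPLE&PRUNE belongs to the problem itself. Knowing the constraint in advance does not improve it.

The result has limits. The constant $\kappa$ decays very quickly with $p$, $r$, and $1/\epsilon$, so the lower bound says little when these grow with $n$. It does not apply to MapReduce, where a shuffle finds repeated labels at once. Finally, it holds for monotone submodular objectives as well, but we have not determined the exact tradeoff for them, since the greedy guarantee there is only $1/(p+1)$ [12].
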